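# When a Neutrality Layer Becomes a Tunnel

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A simple way to add neutrality to a pseudo-Boolean function is an extra bit that, when set, replaces the fitness by a constant. The (1+1) EA never returns to this layer once it has found a better solution. We ask whether a layer below the best solutions can still help a non-elitist population, and prove that it can. Suppose that the solutions above the layer are sparse and that the selection pressure lies in an explicit range. Then a generational algorithm with mutation rate Θ(1/n) and a suitable polynomial population size matches, up to a polynomial factor, the fitness-level bound obtained by choosing the best mutation rate in [0, 1/2] at every search point. A checksum makes every function sparse. We also give a function on which both ends of the range are sharp. On it, with the standard mutation rate and a polynomial population size of at least n², the constant tournament sizes that give polynomial runtime are exactly 3, 4 and 5. Without the extra bit every constant tournament size needs exponential time, and so does the (1+1) EA for every layer value below the optimum.**

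## I. INTRODUCTION

Redundant encodings are often introduced into evolutionary algorithms (EAs) in the hope that neutral mutations will carry the search from one local optimum to a better one. Galván-López and Poli [9, 10] studied a minimal model of this kind, in which one additional bit switches the fitness to a constant $f_{layer}$. Doerr, Gnewuch, Hebbinghaus and Neumann [5] analyzed the (1+1) EA in this model. They showed that the layer can make ONEMAX hard and does not make trap functions easy. They also showed that it helps on a function PEAK whose good solutions form a polynomial fraction of the search space. Later runtime analyses have treated other forms of neutrality, such as majority encodings [8] and sequences of plateaus [6], again for a single search point.

In [5] the layer helps by being better than the misleading solutions. Once the (1+1) EA has risen above the layer, it rejects every neutral offspring. The experiments behind the model, however, used a population. We therefore ask: can a layer that is *worse* than the solutions already found help a population to improve on them?

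We show that it can. Suppose that the set of solutions above the layer is sparse, meaning that mutation leaves it often enough and enters it rarely enough. Under moderate selection pressure a constant fraction of the population then keeps the best fitness level, while another constant fraction stays on the layer. Entering the layer requires one particular bit to flip, so only a $\Theta(1/n)$ fraction of the neutral individuals are newcomers. A line of descent can therefore leave a good solution, mutate unseen for $\Theta(n)$ generations, and return. In effect the population has a heavy-tailed mutation operator like that of [7], although it only uses a mutation rate of order $1/n$.

Theorem 6 turns this into a fitness-level bound for all sufficiently sparse functions, in which every search point may be credited with its own best mutation rate. It applies to 3-tournament selection whenever the solutions above the layer are those with exactly $n/2$ ones, as for the peak level in [5]. After adding a checksum it applies to every function.

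Theorem 8 is a converse for arbitrary functions. If selection is too strong and enough individuals start above the layer, then crossing a gap takes time exponential in its width, up to polynomial factors and a failure term. The same holds for a plateau without a neutrality bit whenever selection is strong enough to retain good solutions. Finally, we give a function on which these bounds meet and separate polynomial from exponential time.

The closest earlier work is that of Dang, Eremeev and Lehre [2, 3]. They showed that under 3-tournament selection a sparse local optimum can coexist with a less fit but denser region. Our sparseness condition is modeled on theirs, and the coexistence idea, which is related to the "survival of the flattest" [17], is not new. Their runtime bounds rely on levels along which single mutations make progress that selection then preserves. A flat layer offers no such levels. Our contribution is to show that the individuals on the layer retain enough information about their ancestors to cross gaps of linear width, and to locate the selection pressure at which this stops.

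Other results on non-elitism concern different situations. The Metropolis algorithm crosses long, shallow valleys that lie on a path [14]. For populations on jump functions, lower bounds exponential in the gap width are known [4, 12]. In biology, valley crossing by hidden variation or by switching between phenotypes has been studied through simulations and approximations [15, 16].

Section II defines the algorithm and collects three tools. Section III proves the upper bound, and Section IV proves the converse. Section V presents the checksum and the separating function, and Section VI lists open questions.

## II. ALGORITHM AND MODEL

Let $\Omega=\{0,1\}^n$, $f:\Omega\to\mathbb R$ and $m=n+1$. For an individual $x\in\{0,1\}^m$ let $\tilde x$ consist of its first $n$ bits. As in [5],

$$f^*(x)=\begin{cases} f(\tilde x) & \text{if } x_m=0,\\ f_{layer} & \text{if } x_m=1.\end{cases}$$

Let $A=\{y\in\Omega: f(y)>f_{layer}\}$. We assume that $A\neq\emptyset$ and, except in Theorem 11, that $f_{layer}$ is not a value of $f$. An individual is *neutral* if $x_m=1$, *high* if $x_m=0$ and $\tilde x\in A$, and *low* otherwise.

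Selection is described by a *profile* $\varphi:[0,1]\to[0,1]$. This is a continuously differentiable, increasing and strictly concave function with $\varphi(0)=0$ and $\varphi(1)=1$. Suppose that a fraction $b$ of the population has a certain fitness and a fraction $a$ is strictly better. Then this fitness class is selected with probability $\varphi(a+b)-\varphi(a)$, and all its members are equally likely. Tournaments of size $k\ge2$, drawn with replacement and with ties broken uniformly, have $\varphi(a)=1-(1-a)^k$.

*Algorithm 1: Generational EA*

1) Choose an initial population $P_0$ of $\lambda\ge 2$ individuals.
2) For $t=0,1,\dots$ create the $\lambda$ members of $P_{t+1}$ independently:
   - Select a parent from $P_t$ according to $f^*$ and $\varphi$.
   - Flip each of its bits with probability $p=\chi/m$.

Here $\chi>0$ is a constant, and $\chi=1$ is the standard choice. Without neutrality the algorithm works on $\Omega$ with $p=\chi/n$. The optimization time is the number of individuals created until one of them is not neutral and maximizes $f$. Constants may depend on $\varphi$, $\chi$ and other parameters declared constant, but not on $n$, $\lambda$ or $f$. We take $n$ to be sufficiently large.

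Let $a^*\in(0,1)$ be the unique solution of $\varphi'(a^*)=1$, and put

$$\alpha=\varphi'(0),\qquad q^*=\frac{a^*}{\varphi(a^*)}.$$

Strict concavity gives $1/\alpha<q^*<1$. For tournaments, $\alpha=k$ and $q^*=(1-u)/(1-u/k)$, where $u=k^{-1/(k-1)}$. This gives the following values.

| $k$ | 2 | 3 | 4 | 5 | $\ge 6$ |
|---|---|---|---|---|---|
| $q^*$ | 0.667 | 0.523 | 0.439 | 0.382 | $<0.362$ |

The last entry follows from $q^*\le(1-u)/(1-1/k)$, since this bound decreases in $k$. Note that $1/e\approx0.368$.

The *reproductive rate* of an individual is $\lambda$ times its selection probability. If a fraction $a$ of the population is strictly better, the rate is at most $\varphi'(a)\le\alpha$. In the worst fitness class it equals $(1-\varphi(a))/(1-a)$, which is $1$ for $a=0$ and strictly decreasing in $a$.

Our first lemma is the usual growth argument of level-based analyses (see [1]). Fix constants $\gamma,\delta\in(0,1)$ and a set $U$ of individuals. Let $Y_t$ count the members of $P_t$ in $U$. We say that $P_t$ *favors* $U$ if each offspring lies in $U$ with probability at least $(1+2\delta)\min\{Y_t/\lambda,\gamma\}$.

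*Lemma 1:* There is a constant $c>0$ such that the following hold.

(a) If $P_t$ favors $U$, then $Y_{t+1}\ge(1+\delta)\min\{Y_t,\gamma\lambda\}$ with probability at least $1-e^{-c\min\{Y_t,\gamma\lambda\}}$.

(b) Let $Y_t\ge1$ and let $\lambda$ be sufficiently large. With probability $\Omega(1)$, within $O(\log\lambda)$ generations there is a population that has at least $\gamma\lambda$ members in $U$ or does not favor $U$.

*Proof:* Part (a) is a Chernoff bound. For (b), choose a constant $k_0$ with $\sum_{j\ge0}e^{-ck_0(1+\delta)^j}\le1/2$. If $P_t$ favors $U$, then $Y_{t+1}$ dominates a binomial variable with parameters $\lambda$ and $1/\lambda$. Hence $Y_{t+1}\ge k_0$ with probability $\Omega(1)$. Now apply (a) repeatedly. ∎

For $y\in\Omega$ and $B\subseteq\Omega$, let $M_r(y,B)$ be the probability that flipping each bit of $y$ with probability $r$ gives a string in $B$. We write $M=M_p$ and denote its $j$-step kernel by $M^j$. The next lemma says that repeated mutation covers all larger mutation rates.

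*Lemma 2:* Let $0<\rho\le1/2$ be constant. There is an integer $\tau\ge m$ such that for all $y$ and $B$

$$\sum_{j=2}^{\tau+1}M^j(y,B)=\Omega\Big(\max_{0\le r\le\rho}M_r(y,B)\Big).$$

We have $\tau=O(n)$ if $\rho<1/2$, and $\tau=O(n\log n)$ if $\rho=1/2$.

*Proof:* As in the mixing calculation of [5], $M^j=M_{r_j}$ with $r_j=(1-(1-2p)^j)/2$. Note that $0\le r_{j+1}-r_j\le p$. Let $\tau\ge m$ be minimal with $r_\tau\ge\min\{\rho,1/2-1/n\}$. It has the stated order.

Under rate $r$, a given string at distance $d$ has probability $r^d(1-r)^{n-d}$. If $r\le r_\tau$, take the least $j\ge2$ with $r_j\ge r$. Then $r_j-r\le2p$, so this probability is at most $(1+4p)^n=O(1)$ times its value for $r_j$. If $r_\tau<r\le\rho$, then $r_\tau\ge1/2-1/n$. In that case the probability is at most $(1-2/n)^{-n}=O(1)$ times its value for $r_\tau$. ∎

For lower bounds we compare lines of descent with a walk $Z$ that mutates with rate $p$ in each step and undergoes no selection. The idea comes from [12, 13].

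*Lemma 3:* Let $s<t$ and let $w_s,\dots,w_{t-1}$ be fixed non-negative functions on individuals. Let $G$ be the event that, for $s\le j<t$, each $x\in P_j$ has reproductive rate at most $w_j(x)$. Let $\Gamma$ be a set of sequences $(x_s,\dots,x_t)$ of individuals. Given the run up to $P_s$, the probability that $G$ holds and some line of descent from $P_s$ to $P_t$ lies in $\Gamma$ is at most

$$\sum_{x\in P_s}\mathrm E\Big[\mathbf 1_\Gamma(Z_s,\dots,Z_t)\prod_{j=s}^{t-1}w_j(Z_j)\ \Big|\ Z_s=x\Big].$$

*Proof:* Fix a sequence in $\Gamma$. Let $N_j$ count the members of $P_j$ whose line of descent is $(x_s,\dots,x_j)$. Set $N_j=0$ if a rate bound failed in one of the generations $s,\dots,j-1$. The conditional expectation of $N_{j+1}$ is at most $N_jw_j(x_j)$ times the probability of mutating $x_j$ into $x_{j+1}$. Iterate this bound, sum over $\Gamma$, and apply Markov's inequality. ∎

## III. ANALYSIS FOR SPARSE FUNCTIONS

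For constants $q\ge q'\ge0$, we call $A$ *$(q,q')$-sparse* if $M(y,A)\le q$ for all $y\in A$ and $M(y,A)\le q'$ for all $y\notin A$. Throughout this section we assume that $A$ is $(q,q')$-sparse and that

$$\alpha e^{-\chi}>1\qquad\text{and}\qquad q\,\varphi(a^*)+q'\,(1-\varphi(a^*))<a^*. \tag{1}$$

The first inequality lets the best individuals multiply. The second ensures that they leave room for the layer.

Partition $A$ into non-empty levels $A_1,\dots,A_L$. Every string of a higher level must be strictly better than every string of a lower one, and $A_L$ is the set of optima. Put $A_0=\Omega\setminus A$ and $A_{>i}=A_{i+1}\cup\dots\cup A_L$. The level of a high individual $x$ is that of $\tilde x$.

Let $a_t$ and $b_t$ be the fractions of high and of neutral individuals in $P_t$. A neutral parent is then selected with probability $\pi_t=\varphi(a_t+b_t)-\varphi(a_t)$.

We next fix some constants. Let $\psi(a)=q'+(q-q')\varphi(a)$. By (1) there is an $\bar a\in(0,a^*)$ with $3\eta:=\bar a-\psi(\bar a)>0$. Choose $\gamma,\delta>0$ so small that $\bar a+\gamma<a^*$ and, for all large $n$,

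$$(1-p)\,\varphi'(\bar a+\gamma)\ge1+2\delta,\qquad (1-p)^m\varphi'(\gamma)\ge1+2\delta. \tag{2}$$

Call $P_t$ *$0$-good* if $a_t\le\bar a$ and $b_t\ge\gamma$. For $i\ge1$, call it *$i$-good* if it also has at least $\gamma\lambda$ high members of level $i$ or above. We first show that the layer and the best level coexist.

*Lemma 4:* Let $\lambda\ge C\log n$ for a sufficiently large constant $C$.

(a) The successor of an $i$-good population is $i$-good with probability $1-e^{-\Omega(\lambda)}$.

(b) If an $i$-good population has a high member of level above $i$, then an $(i+1)$-good population occurs within $O(\log\lambda)$ generations with probability $\Omega(1)$.

(c) From any population, a $0$-good one is reached within $O(n+\log\lambda)$ generations with probability $\Omega(1)$.

*Proof:* An offspring is high with probability at most $\psi(a_t)+p$. The function $\psi$ is concave, non-decreasing and non-negative, so $\psi(a)\le\max\{a,\bar a\}-3\eta$ for all $a$. By Hoeffding's inequality, with probability $1-e^{-\Omega(\lambda)}$,

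$$a_{t+1}\le\max\{a_t,\bar a\}-\eta. \tag{3}$$

If $a_t\le\bar a$, then concavity and (2) give

$$(1-p)\pi_t\ge(1+2\delta)\min\{b_t,\gamma\}. \tag{4}$$

Hence such a population favors the neutral individuals.

Let $j\ge1$, and let a fraction $a$ of the population be high and of level at least $j$. An offspring is an exact copy of one of these individuals with probability at least $(1-p)^m\varphi(a)\ge(1+2\delta)\min\{a,\gamma\}$. So every population favors this set.

Part (a) now follows from (3) and Lemma 1(a). Part (b) follows from Lemma 1(b), because by (a) the population stays $i$-good for $O(\log\lambda)$ generations with probability $1-o(1)$.

For (c), inequality (3) holds in all the generations concerned with probability $1-o(1)$. It yields $a_t\le\bar a$ from generation $\lceil1/\eta\rceil$ on. Whatever its parent, an offspring is neutral with probability at least $p$. A neutral individual thus appears within $m$ further generations with probability $\Omega(1)$, and Lemma 1(b) applies. ∎

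The next lemma is the core of the analysis. It needs no description of the equilibrium of the population. It uses only that the layer stays populated and that all neutral individuals are equally likely to be selected. Put $\vartheta=1-p/\gamma$.

*Lemma 5:* Let $P_0$ be $i$-good, where $0\le i<L$, and let $\tau\ge m$. Suppose that

$$\frac1\tau\sum_{j=2}^{\tau+1}M^j(y,A_{>i})\ge s$$

for all $y\in A_i$ if $i\ge1$, and for all $y\in\Omega$ if $i=0$. Let $\sigma$ be the first $t$ such that $P_t$ is not $i$-good or has a high member of level above $i$. Then $\mathrm{Prob}(\sigma\le2\tau)=\Omega(\vartheta^\tau s)$.

*Proof:* Let $\nu_t$ be the distribution of $\tilde x$ for a uniformly chosen neutral member $x$ of $P_t$. For $i\ge1$ and $t<\sigma$, let $\omega_t$ be the distribution of $\tilde x$ for a parent selected from $P_t$, conditioned on its being high and of level $i$. This condition has probability at least $\varphi(\gamma)\ge\gamma$. For $i=0$ put $\omega_t=0$. We write $\nu(g)$ for the mean of a function $g$ under $\nu$, and define $g_j(y)=M^j(y,A_{>i})$.

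Condition on the run up to $P_t$, and let $t<\sigma$. An offspring is neutral with probability $\kappa=(1-p)\pi_t+p(1-\pi_t)$, and $\kappa\ge\gamma$ by (4). Given that the offspring is neutral:

- its parent is neutral with probability $1-p(1-\pi_t)/\kappa\ge\vartheta$;
- if $i\ge1$, its parent is high and of level $i$ with probability at least $p\gamma$.

The first $n$ bits mutate independently of the neutrality bit. The distribution $\bar\nu$ of the first $n$ bits of a neutral offspring therefore satisfies

$$\bar\nu(g_j)\ge\vartheta\,\nu_t(g_{j+1})+p\gamma\,\omega_t(g_{j+1}).$$

Given which members of $P_{t+1}$ are neutral, the first $n$ bits of each of them have distribution $\bar\nu$. Define $\nu_{t+1}=\bar\nu$ if there are no neutral members. Then $\nu_{t+1}(g_j)$ has conditional expectation exactly $\bar\nu(g_j)$.

Let $v_{t,j}=\mathrm E[\mathbf 1_{\sigma>t}\,\nu_t(g_j)]$ and $u_{t,j}=\mathrm E[\mathbf 1_{\sigma>t}\,\omega_t(g_j)]$. Since $0\le g_j\le1$,

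$$v_{t+1,j}\ge\vartheta\,v_{t,j+1}+p\gamma\,u_{t,j+1}-\mathrm{Prob}(\sigma=t+1).$$

Put $Q=\mathrm{Prob}(\sigma\le2\tau)$. Iterating gives, for $1\le t<2\tau$,

$$v_{t,1}\ge\vartheta^t v_{0,t+1}+p\gamma\sum_{j=2}^{t+1}\vartheta^{j-2}u_{t+1-j,\,j}-Q. \tag{5}$$

Now consider the event that the first member of $P_{t+1}$ has a neutral parent, flips the neutrality bit, and lands in $A_{>i}$. It shows that $\mathrm{Prob}(\sigma=t+1)\ge p\gamma\,v_{t,1}$. Hence

$$Q\ge p\gamma\sum_{t=1}^{2\tau-1}v_{t,1}.$$

We insert (5) and keep only some of the non-negative terms.

- For $i\ge1$ we keep the $u_{t',j}$ with $0\le t'<\tau$ and $2\le j\le\tau+1$. Their sum is at least $\tau^2s(1-Q)$.
- For $i=0$ we keep $v_{0,2},\dots,v_{0,\tau+1}$. Their sum is at least $\tau s(1-Q)$.

With $\xi=\tau p\gamma$, both cases give

$$(1+2\xi)\,Q\ge\min\{\xi,\xi^2\}\,\vartheta^\tau s\,(1-Q).$$

Since $\xi\ge\chi\gamma$, either $Q\ge1/2$ or $Q=\Omega(\vartheta^\tau s)$. ∎

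We can now state the general upper bound. In it the mutation rate is optimized separately for each search point, although the algorithm itself only uses the rate $p$.

*Theorem 6:* Let $A$ be $(q,q')$-sparse and let (1) hold. For a constant $0<\rho\le1/2$ put

$$s_i=\min_{y\in A_i}\ \max_{0\le r\le\rho}M_r(y,A_{>i}),\qquad S=\sum_{i=0}^{L-1}\frac1{s_i}.$$

There is a constant $C$ such that the following holds for $C\log(nS)\le\lambda\le2^n$ and every initial population. The expected optimization time of the generational EA on $f^*$ is $O(\lambda n^2S)$ if $\rho<1/2$, and at most $\lambda n^{O(1)}S$ if $\rho=1/2$.

*Proof:* Take $\tau$ from Lemma 2. The hypothesis of Lemma 5 then holds with $s=\Omega(s_i/\tau)$. For $i=0$ and $y\in A$, this follows from the choice $r=0$.

Call it a *setback* if, for some $i$, an $i$-good population is followed by one that is not $i$-good. Apply Lemma 4(a) to the largest $i$ for which the population is $i$-good. It shows that a setback has probability $e^{-\Omega(\lambda)}$ in each generation.

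Divide the run into phases of $O(\tau)$ generations, noting that $\log\lambda=O(\tau)$. By Lemma 4(c), a $0$-good population is reached after an expected $O(1)$ phases. By Lemmas 5 and 4(b), a phase that starts with an $i$-good population produces a setback or an $(i+1)$-good population with probability $\Omega(\vartheta^\tau s_i/\tau)$. The expected number of generations until an optimum or a setback occurs is therefore at most some

$$R=O(\vartheta^{-\tau}\tau^2S).$$

Here $\vartheta^{-\tau}=e^{O(\tau/n)}$. This is $O(1)$ for $\rho<1/2$ and $n^{O(1)}$ for $\rho=1/2$.

If $C$ is large, a setback occurs within $4R$ generations with probability at most $1/4$. By Markov's inequality, an optimum is found within $4R$ generations with probability at least $1/2$. This holds from every population, so the expected number of generations is $O(R)$. ∎

Since $s_i\ge\rho^n$ and $L\le2^n$, the population size $\lambda=n^2$ is always admissible.

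The function PEAK of [5] places LeadingOnes on the strings with exactly $n/2$ ones. Theorem 6 allows any function on this set, and any values below the layer elsewhere.

*Corollary 7:* Let $n$ be even and $A=\{y:|y|_1=n/2\}$. Suppose that, for $1\le i<L$, every string of $A_i$ has a string of $A_{>i}$ within Hamming distance $d_i\le n/2$. With 3-tournament selection, $\chi=1$ and $\lambda=n^2$, the expected optimization time on $f^*$ is at most

$$n^{O(1)}\Big(1+\sum_{i=1}^{L-1}\binom n{d_i}\Big).$$

*Proof:* Let $|y|_1=n/2\pm d$ with $d\le2$. The numbers of flipped ones and flipped zeros converge to independent Poisson variables with mean $1/2$. Thus

$$M(y,A)\to e^{-1}\sum_{j\ge0}\frac{2^{-2j-d}}{j!\,(j+d)!}.$$

For $d=0,1,2$ this limit is below $0.466$, $0.208$ and $0.05$, respectively. For $d\ge3$ at least three bits must flip, which has probability below $0.081$. So $A$ is $(0.466,0.208)$-sparse.

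We have $\alpha=3>e$, $a^*=1-3^{-1/2}>0.422$ and $\varphi(a^*)=1-3^{-3/2}$. The left side of the second inequality in (1) is then below $0.417$, so (1) holds.

Take $\rho=1/2$. Then $s_0\ge|A|2^{-n}\ge1/(n+1)$. Under rate $d/n$ the most likely number of flips is $d$. A given string at distance $d$ is therefore produced with probability at least $1/\big((n+1)\binom nd\big)$. ∎

For comparison, the (1+1) EA waits $\Theta(n^d)$ steps in expectation for a prescribed change of $d$ bits. The bound of Corollary 7 for such a step is smaller by a factor of at least $d!/n^{O(1)}$.

## IV. STRONG SELECTION AND PLAIN PLATEAUS

The effect of the previous section needs both moderate selection and the neutrality bit. Under strong selection the lines of descent outside $A$ die out quickly. The same happens if the neutrality bit is dropped and all solutions outside $A$ simply receive the fitness $f_{layer}$. In that setting we call the members of $A$ high. Neither statement assumes sparseness.

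*Theorem 8:* Let $f$ be arbitrary, and consider either of the following cases.

(i) The generational EA runs on $f^*$, and $e^{-\chi}>q^*$.

(ii) It runs without neutrality bit on $\max\{f,f_{layer}\}$, and $e^{-\chi}>1/\alpha$.

Let $P_0$ have at least $h$ high members. For each later individual, consider its most recent proper ancestor that is high or belongs to $P_0$. The probability that some individual of the first $T$ generations has Hamming distance at least $d$ from this ancestor is at most

$$T\big(e^{-\Omega(h)}+\lambda^{O(1)}e^{-\Omega(d)}\big).$$

*Proof:* We choose a constant $\gamma\in(0,1)$ with $e^{-\chi}\varphi(\gamma)>\gamma$. In case (i) we can take $\gamma>a^*$, and we put $\theta=\varphi'(\gamma)$. In case (ii) any sufficiently small $\gamma$ will do, and we put $\theta=(1-\varphi(\gamma))/(1-\gamma)$. In both cases $0<\theta<1$. If at least $\gamma\lambda$ individuals are high, then all others have reproductive rate at most $\theta$.

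Concavity gives $\varphi(a)\ge(\varphi(\gamma)/\gamma)\min\{a,\gamma\}$. For a suitable $\delta$, every population therefore favors the high individuals. By Lemma 1(a), except with probability $Te^{-\Omega(h)}$, all generations from some $t_0=O(\log\lambda)$ up to $T$ have at least $\gamma\lambda$ high members.

We apply Lemma 3 with weight $\theta$ for individuals that are not high in generations from $t_0$ on, and weight $\alpha$ otherwise. Consider the lines of $j$ steps whose inner members are not high and whose ends differ in at least $d$ bits. The product of the weights along such a line is at most

$$\alpha(\alpha/\theta)^{t_0}\theta^{j-1}=\lambda^{O(1)}\theta^j.$$

The number of flips in $j$ mutations is binomial with mean $\chi j$. For every $\varepsilon>0$ it is at least $d$ with probability at most $\exp(\chi j(e^\varepsilon-1)-\varepsilon d)$. Choose $\varepsilon$ with $\theta\exp(\chi(e^\varepsilon-1))<1$. The sum over $j$ is then geometric and at most $\lambda^{O(1)}e^{-\varepsilon d}$. Summing over the at most $\lambda T$ starting individuals completes the proof. ∎

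By the table in Section II, case (i) covers every constant tournament size $k\ge6$ at the standard mutation rate.

## V. THE LAYER HELPS

We first show that sparseness can be enforced without knowing anything about the function except a lower bound on its values.

Let $N$ be a power of two, and index the positions of $y\in\{0,1\}^N$ by the bit strings of length $\log_2N$. As for Hamming codes, let $\mathrm{syn}(y)$ be the bitwise XOR of the indices of the ones in $y$. Put $n=2N$ and

$$K=\{(y,z)\in\{0,1\}^N\times\{0,1\}^N:\mathrm{syn}(y)=\mathrm{syn}(z)\}.$$

For a non-empty set $F\subseteq\{0,1\}^N$ and a function $g:F\to[0,\infty)$ define

$$\hat g(y,z)=\begin{cases}g(y)&\text{if }y\in F\text{ and }(y,z)\in K,\\-2&\text{otherwise.}\end{cases}$$

Let $F_1,\dots,F_L$ be levels for $g$ as in Section III, and put $F_0=\{0,1\}^N$. With $M_r$ now acting on $N$ bits, let

$$S_g=\sum_{i=0}^{L-1}\Big(\min_{y\in F_i}\ \max_{1/n\le r\le\rho}M_r(y,F_{>i})\Big)^{-1}.$$

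*Theorem 9:* Let $f_{layer}=-1$, $n^2\le\lambda\le2^n$, and

$$1/\alpha<e^{-\chi}<q^*. \tag{6}$$

For every $g$, the expected optimization time of the generational EA on $\hat g^*$ is $O(\lambda n^4S_g)$ if $\rho<1/2$ is constant, and at most $\lambda n^{O(1)}S_g$ if $\rho=1/2$.

*Proof:* Every string of length $n$ has exactly two Hamming neighbors in $K$, one for each half. Suppose that exactly $j\ge1$ of the $n$ bits flip, and reveal their positions in random order. Given the first $j-1$ positions, at most two choices of the last one lead into $K$. Hence, for every parent,

$$\mathrm{Prob}(\text{offspring in }K\mid j\text{ bits flip})\le\frac2{n-j+1}\le\frac{2j}n. \tag{7}$$

It follows that mutation stays in $K$ with probability $e^{-\chi}+O(1/n)$ and enters $K$ with probability at most $2\chi/n$. By the same bound, $A\subseteq K$ is $(e^{-\chi}+\varepsilon,\varepsilon)$-sparse for every constant $\varepsilon>0$. So (6) implies (1).

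Now mutate $z$ with a rate $r\in[1/n,1/2]$, and fix a syndrome $v$. Map each outcome to its unique neighbor with syndrome $v$. This map is $N$-to-one, and the image is at least $r$ times as likely as the outcome. So $v$ is obtained with probability at least $r/N\ge n^{-2}$, independently of the mutation of $y$. Thus $S\le n^2S_g$, and Theorem 6 applies. ∎

Our last function shows that neither end of (6) can be moved. Like an example of Jansen and Wegener [11], it leads the search to a place from which a large mutation easily finds the optimum.

Let $\beta_1(y)$ and $\beta_2(y)$ be the fractions of ones in the two halves of $y\in\{0,1\}^N$, and let

$$\Delta(y)=\max\{|\beta_1(y)-3/4|,\ |\beta_2(y)-3/4|\}.$$

We define $\mathrm{MOAT}=\hat g$, where

$$g(y)=\begin{cases}N+1&\text{if }\Delta(y)\le1/20,\\ |y|_1&\text{if }\Delta(y)>1/10,\end{cases}$$

and all other $y$ lie outside $F$. Every optimum differs in more than $N/40=n/80$ bits from every string with $\Delta>1/10$.

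*Theorem 10:* Let $n^2\le\lambda\le n^{O(1)}$ and $f_{layer}=-1$. Let the members of $P_0$ be independent and uniformly distributed.

(a) If $1/\alpha<e^{-\chi}<q^*$, the expected optimization time on $\mathrm{MOAT}^*$ is $O(\lambda n^5)$.

(b) If $e^{-\chi}>q^*$ or $e^{-\chi}<1/\alpha$, the optimization time on $\mathrm{MOAT}^*$ is $e^{\Omega(n)}$ with probability $1-e^{-\Omega(n)}$.

(c) If $e^{-\chi}\ne1/\alpha$, the optimization time on MOAT without neutrality is $e^{\Omega(n)}$ with probability $1-e^{-\Omega(n)}$.

In particular, for $\chi=1$ and constant tournament size $k\ge2$, the expected time is polynomial if and only if neutrality is used and $k\in\{3,4,5\}$.

*Proof:* *The upper bound.* We apply Theorem 9 with $\rho=2/5$ and one level for each value of $g$. There are three situations.

- From any $y$, rate $2/5$ gives expected fractions of ones in $[0.4,0.6]$ in both halves. The result lies in $F$ with probability $1-o(1)$.
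- Let $\Delta(y)>1/10$ and $|y|_1<0.99N$. If some $\beta_j$ exceeds $0.85$, flipping any zero keeps $\Delta>1/10$. Otherwise some $\beta_j$ is below $0.65$, and flipping any zero of the other half keeps $\Delta>1/10$. In both cases there are $\Omega(N)$ such zeros, so rate $1/n$ gives an improvement with probability $\Omega(1)$.
- If $|y|_1\ge0.99N$, rate $1/4$ gives expected fractions in $[0.74,0.75]$ in both halves. The result is optimal with probability $1-o(1)$.

Hence $S_g=O(n)$, which proves (a).

*Strong selection.* Suppose that $e^{-\chi}>q^*$ in (b), or that $e^{-\chi}>1/\alpha$ in (c). A uniform individual is high with probability at least $(1-o(1))/n$. So with probability $1-e^{-\Omega(n)}$, the population $P_0$ has at least $n/2$ high members and all its members have $\Delta>1/10$.

The first optimum created then has distance more than $n/80$ from all members of $P_0$ and from all earlier high individuals. Apply Theorem 8 with $h=n/2$, $d=n/80$ and $T=e^{cn}$ for a small constant $c>0$. For (c), note that MOAT and $\max\{\mathrm{MOAT},-1\}$ rank all strings in the same way.

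*Weak selection.* It remains to treat $\alpha e^{-\chi}<1$, with or without neutrality. We first study the walk $Z$ of Lemma 3. Choose $J=\Theta(n)$ with $(1-2p)^J\le1/5$. After $J$ steps from any fixed start, the bits of $Z$ are independent and each equals one with probability at most $0.6$. So $Z$ is then optimal with probability $e^{-\Omega(n)}$. From a uniform start the same bound holds at every time.

Let $V$ count the times among the first $J$ at which the first $n$ bits of $Z$ lie in $K$. Choose a constant $\zeta>1$ with $\alpha^\zeta e^{-\chi}<1$. Then choose a constant $H\ge1$ with $\alpha^\zeta(e^{-\chi}H+1)<H$. Let $W$ equal $H$ on $K$ and $1$ elsewhere. By (7),

$$\alpha^{\zeta\mathbf 1_K(Z_j)}\,\mathrm E[W(Z_{j+1})\mid Z_j]\le(1+2\chi H/n)\,W(Z_j).$$

Hence $\mathrm E[\alpha^{\zeta V}]\le H(1+2\chi H/n)^J=O(1)$. Hölder's inequality now gives a constant $c_1>0$ with

$$\mathrm E\big[\alpha^V\,\mathbf 1_{Z_j\text{ is optimal}}\big]\le e^{-c_1n}. \tag{8}$$

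This holds for $j=J$ and any start, and for $j\le J$ and a uniform start. Fix a constant $\varepsilon\in(0,1)$ with $(1+\varepsilon)^J\le e^{c_1n/2}$.

We claim that from some generation $t_0=O(1)$ on, all individuals that are not high have reproductive rate at most $1+\varepsilon$. The claim is allowed to fail with probability $e^{-\Omega(\lambda)}$ per generation. Individuals of fitness $-2$ form the worst class and have rate at most $1$, which settles the case without neutrality. Neutral individuals have rate at most $1/b_t$, so it suffices to show that $b_t\ge\bar b:=1/(1+\varepsilon)$.

Let $\mu>0$ be the minimum of $\varphi(b)-b$ on $[1/3,\bar b]$, and put $\eta'=\mu/(2\alpha+2)$. With probability $1-e^{-\Omega(\lambda)}$ we have $a_0\le\eta'$ and $b_0\ge1/3$. Suppose that $a_t\le\eta'$ and $b_t\ge1/3$. An offspring is high with probability at most $\alpha e^{-\chi}\eta'+o(1)$. It is neutral with probability at least $(1-p)(\varphi(b_t)-\alpha\eta')$. By Hoeffding's inequality, with probability $1-e^{-\Omega(\lambda)}$,

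$$a_{t+1}\le\eta',\qquad b_{t+1}\ge\varphi(b_t)-\mu/2\ge\min\{b_t,\bar b\}+\mu/2.$$

This proves the claim.

Apply Lemma 3 with $s=\max\{0,t-J\}$. Use weight $\alpha$ for high individuals and for all individuals before generation $t_0$, and weight $1+\varepsilon$ otherwise. The product of the weights is at most $\alpha^{t_0}(1+\varepsilon)^J\alpha^V$. By (8), the probability that the rate bounds hold and $P_t$ contains an optimum is $O(\lambda e^{-c_1n/2})$. A union bound over $e^{cn}$ generations, for small $c>0$, completes (b) and (c).

The final statement follows from the table in Section II and from $2<e<3$. ∎

The population is essential. The (1+1) EA of [5] mutates its single solution with rate $1/m$ and accepts the offspring if it is not worse. No layer value below the optimum makes it efficient on MOAT.

*Theorem 11:* For every $f_{layer}<N+1$, the (1+1) EA with a uniform initial solution needs $e^{\Omega(n)}$ steps on $\mathrm{MOAT}^*$ with probability $1-e^{-\Omega(n)}$.

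*Proof:* We consider $e^{cn}$ steps for a small constant $c>0$. Each probabilistic statement below holds with probability $1-e^{-\Omega(n)}$. Call a solution *feasible* if it is not neutral and its fitness is non-negative, and call $|y|_1$ its *weight*.

No mutation flips $N/100$ or more bits. The first optimum can therefore be created neither from a feasible parent nor from a parent of weight at most $0.69N$. It suffices to bound the weight of the current solution while it is not feasible.

A *free stage* is a maximal interval in which the current solution is not feasible and its fitness is constant. As long as such a stage lasts, acceptance depends only on whether the neutrality bit flips. The string $y$ thus agrees with a mutation walk whose steps are skipped independently of the mutations of $y$. At each time, this walk is a mixture of single mutations with rates at most $1/2$. By Hoeffding's inequality and a union bound over all intervals, a free stage that starts with weight $w$ keeps the weight at most $\max\{w,N/2\}+N/100$.

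The *climbing stage* is the interval, if there is one, in which the current solution is feasible and worse than the layer. It ends at the latest when the neutrality bit flips. For any constant $\varepsilon>0$ it therefore lasts at most $\varepsilon n^2$ steps.

For a single step, let $X$ be the number of flips among the first $n$ bits if these bits of the offspring lie in $K$, and let $X=0$ otherwise. By (7), $\mathrm E[e^X]=1+O(1/n)$ for every parent. Over $\varepsilon n^2$ steps the values of $X$ add up to $N/100$ or more with probability at most $e^{O(\varepsilon n)-N/100}$. For small $\varepsilon$, the climbing stage thus changes fewer than $N/100$ bits.

The initial weight is at most $0.51N$. At most two free stages and one climbing stage precede the first feasible solution of fitness at least $f_{layer}$. Counting also the steps that end these stages, all weights up to and including this solution are at most $0.57N$. If this solution is reached, then $f_{layer}\le0.57N$. Any later free stage starts from a feasible parent whose fitness, and hence whose weight, equals $f_{layer}$. Its weights are therefore at most $0.59N$. ∎

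As the success probability is exponentially small, restarts from uniform solutions do not lead to polynomial time either.

## VI. CONCLUSIONS

A neutrality layer below the best solutions has no further use for the (1+1) EA, but it can be decisive for a non-elitist population. On sparse functions and under moderate selection, the population keeps its best solutions and uses the layer to make mutations of every strength. A checksum extends this to arbitrary functions, and the layer value then needs no tuning. On MOAT the gain is exponential, and the range $1/\alpha<e^{-\chi}<q^*$ is sharp.

Several questions remain open. We have not treated the two boundary cases of this range. We have shown condition (1) to be sharp only in the limit $q=e^{-\chi}$, $q'=0$, and we have not optimized the polynomial factors. MOAT is an artificial function, so it would be interesting to prove a separation for a problem with a natural equality constraint, such as graph bisection, to which Corollary 7 applies. It is also open whether the effect survives crossover.
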